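\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cs}{\stackrel{a.s.}{\longrightarrow}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{Consistency of Robust Estimators in the Partially Linear Zero-Inflated Poisson Model: an Elementary Proof Using Averaged Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The partially linear zero-inflated Poisson (PLZIP) model describes counts with many zeros when one covariate acts nonlinearly. Llop, Bergesio and Yao recently proposed a robust three-step estimator for this model. Their proof of strong consistency for the regression parameter requires the kernel step to converge uniformly, and relies on several results from empirical process theory. This article gives a short, self-contained proof in which the error of the kernel step is only averaged over the sample. Rounding the data then reduces that step to finitely many scalar kernel sums, and Bernstein's inequality is the only concentration result needed. One of the two covering number conditions, the lower bound on the design density, the equicontinuity and moment conditions, and the smoothness of the kernel become unnecessary. The original argument tacitly requires the local estimates not to escape to infinity. We state this requirement in a weak form, and show by an example that the theorem is false without it.
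\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Counts recorded in health and economic surveys are often zero far more frequently than a Poisson law allows. Lambert \cite{Lambert92} modeled such data by mixing a Poisson distribution with a point mass at zero, and Lam, Xue and Cheung \cite{Lam06} added a nonparametric term to the Poisson mean. In the resulting PLZIP model, given covariates $(\x,\z,t)\in\R^p\times\R^q\times\R$, the response $y$ is a structural zero with probability $\pi$ and is otherwise Poisson with mean $\lambda$, where
\[
\log\frac{\pi}{1-\pi}=\z^\top\bg_0,\qquad \log\lambda=\x^\top\bb_0+m_0(t),
\]
and $m_0$ is continuous.

For generalized partially linear models, Boente, He and Zhou \cite{Boente06} studied robust profile estimators, and Boente and Rodriguez \cite{Boente10} replaced profiling by a three-step scheme. Llop, Bergesio and Yao \cite{Llop26} carried this scheme over to the PLZIP model. Their main result, Theorem 4.1, asserts that the criterion defining $\widehat\bb_n$ converges uniformly on $\R^p$ and that $\widehat\bb_n\cs\bb_0$.

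The proof in \cite{Llop26} follows \cite{Boente06}, and these are the closest earlier arguments known to us. It first shows that the local criterion converges uniformly in both the parameter and the smoothing point. This takes covering bounds for kernel translates \cite{Nolan87} and for their products with the loss, two applications of Theorem II.37 of \cite{Pollard84}, a uniform bias estimate and a lower bound for the denominator of the weights. A lemma of \cite{Carroll97} transfers the convergence to the minimizers, and Theorem II.24 of \cite{Pollard84} handles the global criterion.

Our purpose is to prove the theorem without these results. The estimator $\widehat\bb_n$ sees the preliminary estimate of $m_0$ only through a sample mean of bounded terms, so that estimate need only be accurate at most of the design points. This has three consequences. The pair $(y,\x)$ can be rounded to finitely many values, since the rounding error has to be small only on average. The bias is controlled by continuity of translation in $L^1$. Finally, the denominator can be ignored, since it does not affect the minimizers.

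The individual devices are classical. Approximation by finitely valued variables underlies the laws of large numbers of Mourier \cite{Mourier53} and Ranga Rao \cite{Rao62}, and the $L^1$ treatment of the bias is standard in density estimation \cite{Devroye85}. For the global criterion we write out the usual symmetrization argument \cite[Chapter II]{Pollard84} and use subadditivity, as in Steele \cite{Steele78}, to obtain almost sure convergence. Our contribution is to combine them so that no uniform theory of kernel estimators is required.

Section \ref{estimators} recalls the estimators, and Section \ref{asymptotics} states the results and compares their hypotheses with those of \cite{Llop26}. Section \ref{example} shows that a condition left implicit there cannot be omitted, and Section \ref{conclusions} concludes. The complete proof is in \ref{appendix}.

\section{Robust estimators for the PLZIP model}\label{estimators}

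Let $\xi_i=(y_i,\x_i,\z_i,t_i)$, $i\geq1$, be independent copies of $\xi=(y,\x,\z,t)$, and let $w$ be the unobserved indicator of a structural zero. As in Section 4 of \cite{Llop26}, the parameter $\bt$ under which the posterior probability $E_{\bt}(w|y)$ is computed is held fixed, and we drop it from the notation. Given a loss $\rho:\mathbb{N}_0\times\R\to\R$ and a leverage weight $\omega_1$, write, for $a=(\bb,\eta)\in\R^p\times\R$,
\[
v=(1-E_{\bt}(w|y))\,\omega_1(\x),\qquad \ell_a(\xi)=v\,\rho(y,\x^\top\bb+\eta).
\]
The proof uses only that $v$ is a bounded measurable function of $\xi$. For a kernel $K$ and bandwidth $h_n$, the local and global criteria are
\begin{align*}
Q_1(a,\tau)&=E[\ell_a(\xi)\,|\,t=\tau], &
Q_{n,1}(a,\tau)&=\frac{\sum_{j=1}^n K((\tau-t_j)/h_n)\,\ell_a(\xi_j)}{\sum_{j=1}^n K((\tau-t_j)/h_n)},\\
Q_2(m,\bb)&=E[\ell_{(\bb,m(t))}(\xi)], &
Q_{n,2}(m,\bb)&=\frac1n\sum_{i=1}^n\ell_{(\bb,m(t_i))}(\xi_i).
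\end{align*}
Here $0/0=0$, and conditional expectations refer to a fixed regular conditional distribution of $\xi$ given $t$.

\begin{defi}\label{definition}
Let $\mathcal D\subset\R^p\times\R$ be closed, possibly the whole space.

\underline{Step 1}: $\tilde a_n(\tau)=(\tilde\bb_n(\tau),\tilde m_n(\tau))$ minimizes $Q_{n,1}(\cdot,\tau)$ over $\mathcal D$.

\underline{Step 2}: $\widehat\bb_n$ minimizes $Q_{n,2}(\tilde m_n,\cdot)$ over $\R^p$.
\end{defi}

As in \cite{Llop26}, minimizers are assumed to exist, and any measurable choice is allowed. The estimation of $\bg_0$ and the third step, which refits $m_0$, do not affect $\widehat\bb_n$.

\section{Asymptotic properties}\label{asymptotics}

Let $P_n$ denote the empirical measure, so that $P_ng=n^{-1}\sum_{i=1}^n g(t_i)$ for a function $g$ of $\tau$, random or not. ``Almost every $\tau$'' refers to the law of $t$. We use the following conditions.
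\begin{enumerate}
\item[A1] $\rho$ and $\omega_1$ are bounded, and $\rho(y,\cdot)$ is Lipschitz uniformly in $y$.
\item[A2] $K$ is a bounded probability density, and $t$ has a bounded density $f_T$.
\item[A3] $h_n\to0$ and $nh_n/\log n\to\infty$.
\item[A4] For almost every $\tau$, $Q_1(\cdot,\tau)$ attains its minimum on $\mathcal D$, and only at points with $\eta=m_0(\tau)$.
\item[A5] Step 1 does not escape to infinity, in one of two senses:
\begin{enumerate}
\item[(i)] $\lim_{M\to\infty}\limsup_n P_n\I\{\|\tilde a_n\|>M\}=0$ a.s., which is automatic if $\mathcal D$ is compact; or
\item[(ii)] $\mathcal D=\mathcal K\times\R$ with $\mathcal K$ compact and, for almost every $\tau$,
\[
\liminf_{a\in\mathcal D,\ \|a\|\to\infty}Q_1(a,\tau)>\min_{a\in\mathcal D}Q_1(a,\tau).
\]
\end{enumerate}
\end{enumerate}

Put $K_h(u)=K(u/h)/h$. For a bounded measurable function $U$ of $\xi$, define
\[
R_nU(\tau)=\frac1n\sum_{j=1}^nK_{h_n}(\tau-t_j)U(\xi_j),\qquad RU(\tau)=f_T(\tau)E[U|t=\tau].
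\]
The operators $R_n$ and $R$ are linear and positive. Moreover, $R\ell_a(\tau)=f_T(\tau)Q_1(a,\tau)$, and $\tilde a_n(\tau)$ minimizes $R_n\ell_a(\tau)$ over $a\in\mathcal D$.

\begin{lemma}\label{lemma}
Assume A1--A3.
\begin{enumerate}
\item[(a)] $P_n|R_nU-RU|\cs0$ for every bounded measurable $U$.
\item[(b)] If $\bb$ is bounded on $\mathcal A\subset\R^p\times\R$ and $\Delta_n(\tau)=\sup_{a\in\mathcal A}|R_n\ell_a(\tau)-R\ell_a(\tau)|$, then $P_n\Delta_n\cs0$.
\item[(c)] If A4 and A5 also hold, then $e_n:=P_n\min\{1,|\tilde m_n-m_0|\}\cs0$.
\end{enumerate}
\end{lemma}

In the next statement, $\mathcal N(\eps,\mathcal H,L^1(P_n))$ is the least number of $L^1(P_n)$-balls of radius $\eps$ that cover $\mathcal H$.

\begin{theo}\label{theorem}
Assume A1--A5, and suppose that the family
\[
\mathcal H=\{H_{\bb}(\xi)=v\,\rho(y,\x^\top\bb+\tilde m_n(t)):\ \bb\in\R^p\}
\]
satisfies $\log\mathcal N(\eps,\mathcal H,L^1(P_n))=o_p(n)$ for every $\eps>0$. Then:
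\begin{enumerate}
\item[(a)] $\sup_{\bb\in\R^p}|Q_{n,2}(\tilde m_n,\bb)-Q_2(m_0,\bb)|\cs0$.
\item[(b)] If $\bb_0$ is the only minimizer of $Q_2(m_0,\cdot)$ and
\[
\liminf_{\|\bb\|\to\infty}Q_2(m_0,\bb)>Q_2(m_0,\bb_0),
\]
then $\widehat\bb_n\cs\bb_0$.
\end{enumerate}
\end{theo}

Both results are proved in \ref{appendix}.

\begin{Remark}
The conclusions and the condition on $\mathcal H$ are those of Theorem 4.1 of \cite{Llop26}. Conditions A1--A3 follow from C1--C4 there and the boundedness of $\partial\rho/\partial u$, while A4 is part of the standing identification assumption in Section 2 of that paper. We do not use its polynomial covering bound for $\mathcal F=\{\ell_a:a\in\mathcal K\times\R\}$, its conditions C5 and C6 on $Q_1$, the lower bound on $f_T$, or the second moment of $\x$. Nor do we use any symmetry, smoothness, variation or tail condition on $K$.
\end{Remark}

\begin{Remark}
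Condition A5 is not printed in \cite{Llop26}, but the proof there needs it. Lemma 4.1(b) of that paper passes from convergence of the criteria to convergence of their minimizers, which requires compactness or separation at infinity. These are the two alternatives in A5, and the second is analogous to the hypothesis of Theorem 3.1(b) of \cite{Boente06}.

No case in which the original proof is valid is lost. That proof uses uniform convergence of $\tilde a_n$ to $(\bb_0,m_0)$ on compact sets $\mathcal T_0$ with $P(t\notin\mathcal T_0)$ arbitrarily small. Eventual boundedness of $\tilde a_n$ on such sets already gives A5(i), by the strong law of large numbers.
\end{Remark}

\section{Example}\label{example}

This section is not used in the proof. It shows that, without A5, both conclusions can fail for an admissible choice of minimizers although all the printed hypotheses of Theorem 4.1 of \cite{Llop26} hold. The loss is built for this purpose, and the example says nothing against the particular losses recommended in that paper.

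Take $p=q=1$, $z=1$ and $\bt=(\beta_0,\gamma_0,m_0)=(0,0,0)$. Let $x=\pm1$ with equal probabilities, independently of $t\sim N(0,1)$. Use the Gaussian kernel, $h_n=n^{-1/5}$ and $\omega_1(x)=\I\{|x|=1\}$, give unit weight to $z$, and let $\mathcal D$ be either $\R^2$ or $[-1,1]\times\R$. Then $y$ is independent of $(x,t)$, $Ev=1/2$, and $v=1$ a.s.\ when $y>0$. Put $p_k=P(y>k)$. Choose a smooth $\phi:\R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$, and set
\[
\rho(y,u)=-(1-u^2)_+^2-\sum_{k\geq1}(1+p_k)\,\I\{y\leq k\}\,\phi(u-10k).
\]
This loss is bounded and has a bounded continuous derivative. It consists of disjoint wells centered at $0,10,20,\ldots$

Let $r(u)=E[v\rho(y,u)]$. Since $(1+p_k)(1/2-p_k)<1/2$, we have $r\geq-1/2$ with equality only at $0$. Also $r(u)=0$ for $u\leq-1$. Thus $Q_1(a,\tau)=\{r(\eta+\beta)+r(\eta-\beta)\}/2$ is Lipschitz, does not depend on $\tau$, and has the unique minimizer $(0,0)$. Likewise $Q_2(m_0,\cdot)$ equals $-1/2$ only at $0$ and is at least $-1/4$ for $|\beta|\geq1$. This gives C1--C6, identification and the hypotheses of part (b). Each $\ell_a$ has the form $-v\sum_\pm\alpha_\pm\I\{x=\pm1,\ y\leq k_\pm\}$ with $\alpha_\pm\in[0,2]$ and $k_\pm\leq\infty$. Rounding $\alpha_\pm$ to a grid and $k_\pm$ to quantiles shows that $\mathcal F$ has covering number $O(\eps^{-4})$ uniformly over probability measures.

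Let $Y=\max(1,y_1,\ldots,y_n)$. Any nonnegative combination of the functions $\rho(y_j,\cdot)$, $j\leq n$, is minimized at one of $10,20,\ldots,10Y$. Indeed, for every $j$ the well at $10Y$ is deeper than the well at $0$ and than all later wells. If $\mathcal D=\R^2$, Step 1 minimizes separately in $\eta+\beta$ and $\eta-\beta$. If $\mathcal D=[-1,1]\times\R$, these two points cannot lie in different wells, so some $(0,10k)$ with $1\leq k\leq Y$ is a minimizer. In either case we may take $\tilde m_n(\tau)\in\{10,15,\ldots,10Y\}$.

For $|\beta|\geq10Y+10$, increasing $|\beta|$ by a multiple of $10$ raises each $H_\beta(\xi_i)$ by an amount between $0$ and $p_{\lfloor|\beta|/10\rfloor}$. Hence Step 2 has a minimizer. As $H_\beta$ is Lipschitz in $\beta$, it also follows that $\mathcal N(\eps,\mathcal H,L^1(P_n))=O(Y)=O_p(n)$ for each $\eps$, so the last hypothesis holds.

However, every $\rho(y,\cdot)$ is constant within distance $2$ of each of $10,15,20,\ldots$ Therefore $Q_{n,2}(\tilde m_n,\cdot)$ is constant on $[-2,2]$, whereas $Q_2(m_0,1)-Q_2(m_0,0)=1/2$. For every sample, the supremum in (a) is at least $1/4$, and $\widehat\beta_n$ can be chosen with $|\widehat\beta_n|\geq2$.

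\section{Conclusions}\label{conclusions}

Strong consistency of $\widehat\bb_n$ depends on the kernel step only through its average error at the design points. For a bounded Lipschitz loss, that error is controlled by finitely many scalar kernel sums, which gives a shorter proof with fewer regularity conditions. The separate statements of \cite{Llop26} on uniform estimation of $m_0$ and on $\bg_0$ are neither used nor reproved here.

\appendix
\section{}\label{appendix}

We use Bernstein's inequality in the following form \cite[Sections 2.7--2.8]{BLM13}. If $X_1,\ldots,X_n$ are independent, $|X_j|\leq b$ and $EX_j^2\leq s$, then their average $\bar X$ satisfies
\begin{equation}\label{bernstein}
P(|\bar X-E\bar X|>\eps)\leq2\exp\{-n\eps^2/(2s+2b\eps)\}.
\end{equation}

Let $B$ bound $K$ and $f_T$. Multiplying $\rho$ and $\omega_1$ by positive constants, we may assume that $|v|\leq1$, $|\rho|\leq1/2$ and $\rho(y,\cdot)$ is $1$-Lipschitz. Since responses are integers,
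\begin{equation}\label{lipschitz}
|\rho(y,u)-\rho(y',u')|\leq\min\{1,|y-y'|+|u-u'|\}.
\end{equation}
By dominated convergence, $Q_1(\cdot,\tau)$ and $Q_2(m_0,\cdot)$ are continuous. The suprema and infima below may therefore be taken over countable dense sets, and are measurable.

\medskip
\noindent\textbf{Proof of Lemma \ref{lemma}.}

(a) Assume $|U|\leq1$ and write $h=h_n$. Let $r=RU$ and $r_n=K_h*r$. Both functions are integrable and bounded by $B$. For fixed $\tau$, the variable $K_h(\tau-t)U(\xi)$ has mean $r_n(\tau)$, absolute value at most $B/h$ and second moment at most $B^2/h$. Let $\bar X_i$ be the average of $K_h(t_i-t_j)U(\xi_j)$ over $j\neq i$. Applying \eqref{bernstein} conditionally on $t_i$ gives
\[
P\Big(\max_{i\leq n}|\bar X_i-r_n(t_i)|>\eps\Big)\leq2n\exp\Big\{-\frac{(n-1)h\eps^2}{2B^2+2B\eps}\Big\},
\]
which is summable by A3. Since $|R_nU(t_i)-\bar X_i|\leq2B/(nh)$, the Borel--Cantelli lemma yields $P_n|R_nU-r_n|\cs0$.

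Next, $P_n|r_n-r|$ is an average of independent variables bounded by $2B$. Its mean is at most
\[
B\|r_n-r\|_{L^1(\R)}\leq B\int K(u)\,\|r(\cdot-hu)-r\|_{L^1(\R)}\,du,
\]
which tends to $0$ by continuity of translation in $L^1(\R)$ and dominated convergence. By \eqref{bernstein} and Borel--Cantelli again, $P_n|r_n-r|\cs0$.

\smallskip
(b) Let $\|\bb\|\leq C$ on $\mathcal A$, and fix $\eps>0$. By truncating and rounding $(y,\x)$, choose a function $(\bar y,\bar\x)$ of it, with finitely many values in $\mathbb N_0\times\R^p$, such that
\[
U_0=\min\{1,|y-\bar y|+C\|\x-\bar\x\|\}\quad\text{satisfies}\quad EU_0\leq\eps.
\]
Let $U_1,\ldots,U_k$ be the indicators of these values, each multiplied by $v$. For every $a\in\mathcal A$, the function $v\rho(\bar y,\bar\x^\top\bb+\eta)$ is a linear combination of $U_1,\ldots,U_k$ with coefficients in $[-1,1]$. By \eqref{lipschitz}, it differs from $\ell_a$ by at most $U_0$. Linearity and positivity give
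\[
\Delta_n\leq R_nU_0+RU_0+\sum_{l=1}^k|R_nU_l-RU_l|\leq2RU_0+\sum_{l=0}^k|R_nU_l-RU_l|.
\]
By (a) and the strong law, $\limsup_nP_n\Delta_n\leq2E[f_T(t)U_0]\leq2B\eps$ a.s. Let $\eps\to0$ along a sequence.

\smallskip
(c) Fix $\eps,\delta>0$ and a large $M$. Apply (b) with $\mathcal A=\{a\in\mathcal D:\|a\|\leq M\}$ under A5(i), and with $\mathcal A=\mathcal D$ under A5(ii). With $\inf\emptyset=\infty$, define the gap
\[
g(\tau)=\inf_{a\in\mathcal A,\ |\eta-m_0(\tau)|>\eps}R\ell_a(\tau)-\inf_{a\in\mathcal A}R\ell_a(\tau).
\]
For almost every $\tau$ we have $f_T(\tau)>0$, and $g(\tau)>0$ as soon as $\mathcal A$ contains a minimizer of $Q_1(\cdot,\tau)$ on $\mathcal D$. Otherwise there would be a minimizing sequence in $\mathcal A$ with $|\eta-m_0(\tau)|>\eps$. It would be bounded, by the choice of $\mathcal A$ or by A5(ii), and any limit point would contradict A4. Hence $P(g(t)=0)\to0$ as $M\to\infty$.

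If $\tilde a_n(\tau)\in\mathcal A$, then it minimizes $R_n\ell_a(\tau)$ over $\mathcal A$, and so minimizes $R\ell_a(\tau)$ over $\mathcal A$ to within $2\Delta_n(\tau)$. If also $|\tilde m_n(\tau)-m_0(\tau)|>\eps$, this forces $g(\tau)\leq2\Delta_n(\tau)$. Consequently,
\[
\min\{1,|\tilde m_n-m_0|\}\leq\eps+\I\{\tilde a_n\notin\mathcal A\}+\I\{g\leq\delta\}+2\Delta_n/\delta.
\]
Averaging over $t_1,\ldots,t_n$ and using (b) and the strong law, we obtain
\[
\limsup_ne_n\leq\eps+\limsup_nP_n\I\{\tilde a_n\notin\mathcal A\}+P(g(t)\leq\delta)\quad\text{a.s.}
\]
Let $\delta\to0$, then $M\to\infty$, then $\eps\to0$, along sequences. The middle term tends to $0$ under A5(i) and equals $0$ under A5(ii).
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{theorem}.}

(a) Put $H^0_{\bb}(\xi)=v\rho(y,\x^\top\bb+m_0(t))$. By \eqref{lipschitz},
\begin{equation}\label{transfer}
\sup_{\bb}P_n|H_{\bb}-H^0_{\bb}|\leq e_n.
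\end{equation}
The supremum in (a) is thus at most $e_n+Z_n$, where $Z_n=\sup_{\bb}|P_nH^0_{\bb}-EH^0_{\bb}|$. By Lemma \ref{lemma}(c), it remains to show that $Z_n\cs0$.

Let $(\xi_i')$ be an independent copy of the sample, and let $(\sigma_i)$ be independent fair signs, independent of both samples. Set $V_n=\sup_{\bb}|n^{-1}\sum_i\sigma_iH^0_{\bb}(\xi_i)|$. By Jensen's inequality and the exchangeability of $\xi_i$ and $\xi_i'$,
\[
EZ_n\leq E\sup_{\bb}\Big|\frac1n\sum_{i=1}^n\sigma_i\{H^0_{\bb}(\xi_i)-H^0_{\bb}(\xi_i')\}\Big|\leq2EV_n.
\]
Fix $0<\eps\leq1$. Given the sample, take an $\eps$-net of $\mathcal H$ with $N_n=\mathcal N(\eps,\mathcal H,L^1(P_n))$ elements, truncated to $[-1,1]$. By \eqref{transfer}, it is an $(e_n+\eps)$-net for the functions $H^0_{\bb}$. The signed average of each element of the net has absolute value at most $1$, and by \eqref{bernstein} this exceeds $\eps$ with conditional probability at most $2e^{-n\eps^2/4}$. Therefore
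\[
E[V_n\,|\,\xi_1,\ldots,\xi_n]\leq e_n+2\eps+2N_ne^{-n\eps^2/4}.
\]
The right side tends to $2\eps$ in probability, and the left side is at most $1$. Since $\eps$ is arbitrary, $EV_n\to0$, and so $EZ_n\to0$.

Now cut the sample into consecutive blocks of length $k$, and let $Z_k^{(l)}$ be the statistic $Z_k$ computed from block $l$. The triangle inequality and the strong law give
\[
Z_n\leq\frac kn\sum_{l\leq n/k}Z_k^{(l)}+\frac kn\cs EZ_k.
\]
Letting $k\to\infty$ proves that $Z_n\cs0$.

\smallskip
(b) Continuity, uniqueness and the condition at infinity imply that, for every $\eps>0$,
\[
\inf_{\|\bb-\bb_0\|\geq\eps}Q_2(m_0,\bb)>Q_2(m_0,\bb_0).
\]
By the definition of $\widehat\bb_n$, the difference $Q_2(m_0,\widehat\bb_n)-Q_2(m_0,\bb_0)$ is at most twice the supremum in (a). Hence, almost surely, $\|\widehat\bb_n-\bb_0\|<\eps$ for all large $n$.
\hfill$\blacksquare$

\end{document}
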